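# A One-Step Proof of the No Free Lunch Theorems for Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the "no free lunch" (NFL) theorem of Wolpert and Macready. Once the sequence of observed costs is fixed, an algorithm enters the probability of that sequence only through a set of weights, which do not involve the cost function and which add up to one. The theorem then follows from a single exchange of two finite sums, for deterministic and stochastic algorithms alike. The same calculation proves the NFL theorem for time-dependent cost functions and identifies the priors under which all algorithms perform equally.

## 1 Introduction

Black-box optimization algorithms choose each new point in light of the costs they have already seen. Wolpert and Macready [WM97] showed that this adaptivity gains nothing on average. Summed over all cost functions, the probability of any given sequence of costs is the same for every algorithm.

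Their theorem has been proven many times, by permutation and bijection arguments [RS95, SVW01], by induction on the search space [DJW02], by counting in decision trees [JH18], and by revealing random costs one at a time [Eng96, Cul98, Häg07]. A survey can be found in [McD19]. Each of these proofs first establishes something about how an adaptive run unfolds, such as which points it visits or what its past implies about its next cost. How much of this is needed? Must stochastic algorithms, non-uniform priors and time-dependent costs each have an argument of their own?

We show that one fact about the run is enough: an algorithm that is fed a prearranged list of costs visits *some* sequence of distinct points, so the probabilities of those sequences add up to one. There is no need to find out which sequence it visits.

Section 2 fixes the notation. Section 3 states the static and time-dependent theorems, explains the proof, and compares it with earlier ones. Section 4 applies it to arbitrary priors, and Section 5 concludes. The proofs are in the appendices and rely on no outside result. **The whole proof of the main theorem is Equation (3) of Appendix A and the three remarks that justify it.**

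The simplification claimed is for the theorem at full strength, with stochastic algorithms included. For deterministic algorithms alone, our calculation reduces to a count already sketched in Appendix E of [WM97], and we do not claim to shorten that special case.

## 2 Preliminaries

The search space $\mathcal X$ and the set of costs $\mathcal Y$ are finite and non-empty, and $\mathcal F=\mathcal Y^{\mathcal X}$ is the set of cost functions. As in [WM97], only distinct evaluations are counted. Their number is $m$, where $1\le m\le|\mathcal X|$.

A *route* is a sequence $x=(x_1,\dots,x_m)$ of distinct points of $\mathcal X$. Sums over $x$ always range over routes. A sequence of costs, written $d_m^y$ in [WM97], is here $y=(y_1,\dots,y_m)\in\mathcal Y^m$. Together $x$ and $y$ give the *samples*

$$d_i=((x_1,y_1),\dots,(x_i,y_i)),\qquad 0\le i\le m,$$

where $d_0$ is empty. We abbreviate $(f(x_1),\dots,f(x_m))$ to $f(x)$. The bracket $[S]$ is 1 if the statement $S$ is true and 0 otherwise.

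An *algorithm* $a$ assigns to every sample $d$ of size less than $|\mathcal X|$ a probability distribution $a(\cdot\mid d)$ on the points not visited in $d$. This is the stochastic model of [WM97, Section 3.2]. The algorithm is deterministic when all these distributions are point masses.

At step $i$ of a run on $f$, the point $x_i$ is drawn from $a(\cdot\mid d_{i-1})$ and the cost $f(x_i)$ is recorded. The probability of recording $y$ is therefore, by definition,

$$P(y\mid f,m,a)=\sum_x\ \prod_{i=1}^m a(x_i\mid d_{i-1})\,[f(x_i)=y_i]. \tag{1}$$

## 3 The two NFL theorems

The main result is Theorem 1 of [WM97], which we state with the common value of the sums made explicit.

**Theorem 1** *For every algorithm $a$, deterministic or stochastic, and every $y\in\mathcal Y^m$,*

$$\sum_f P(y\mid f,m,a)=|\mathcal Y|^{|\mathcal X|-m}.$$

*In particular, the sum is the same for any two algorithms.*

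The proof is in Appendix A. Summing over the $y$ with $\Phi(y)=\phi$ gives the corresponding statement for any performance measure $\Phi$ and any value $\phi$.

The idea is to hold $y$ fixed and gather the factors of Equation (1) that belong to the algorithm:

$$P(y\mid f,m,a)=\sum_x Q_y(x)\,[f(x)=y],\qquad Q_y(x)\equiv\prod_{i=1}^m a(x_i\mid d_{i-1}). \tag{2}$$

Imagine an oracle that ignores the questions and simply reads out $y_1,\dots,y_m$. Then $Q_y(x)$ is the probability that $a$ takes the route $x$. The algorithm can thus distribute one unit of weight among the routes. But every route is consistent with $y$ for the same number of cost functions, so it does not matter where the weight goes.

Now let the cost function change with time. An initial function $f_1$ is fixed, and $f_{i+1}=T_i(f_i)$, where $T=(T_1,\dots,T_{m-1})$ is a sequence of bijections of $\mathcal F$. At step $i$ the algorithm observes $y_i=f_i(x_i)$.

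Wolpert and Macready judge such a run in two ways. The first uses the observed costs, omitting $y_1$ because it comes from the fixed function $f_1$. The second uses the final costs $D_m^y=f_m(x)$ of the visited points. Write $\langle\cdot\rangle_T$ for the uniform average over $T$. Their Theorem 2 is contained in the following result, proven in Appendix B.

**Theorem 2** *For every algorithm $a$, every $f_1$ and every $m>1$, and for all values of $(y_2,\dots,y_m)$ and $D_m^y$,*

$$\big\langle P(y_2,\dots,y_m\mid f_1,T,m,a)\big\rangle_T=|\mathcal Y|^{-(m-1)}$$

*and*

$$\big\langle P(D_m^y\mid f_1,T,m,a)\big\rangle_T=|\mathcal Y|^{-m}.$$

### 3.1 Relation to earlier proofs

The original proof [WM97, Appendix A] is an induction on $m$, which splits the sum over $f$ at every step. Several other proofs are much shorter, so the useful comparison is between the intermediate claims that each must establish.

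i) *Counting along the route* [WM97, Appendix E]. This is the closest precursor of our proof. Given a deterministic algorithm and a sequence $y$, one constructs a route recursively, checks that the run on $f$ yields $y$ exactly when $f$ takes the values $y$ on that route, and counts those $f$. We keep the count. Summing over all routes replaces the construction and the check, and removes the need for determinism.

ii) *Bijection* [SVW01]; see also [RS95, JH18]. A deterministic algorithm is run until $\mathcal X$ is exhausted. One shows that the costs determine the route and hence $f$, deduces from cardinalities that every full sequence of costs occurs exactly once, and then passes to the first $m$ costs. Our proof needs no injectivity and never looks beyond step $m$.

iii) *Induction on the search space* [DJW02]. After the first query, the algorithm and the functions are restricted to a smaller space, to which the inductive hypothesis is applied. Our proof constructs no auxiliary algorithm or problem.

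iv) *Revealing costs one at a time* [Eng96, Cul98, Häg07]. One shows that for uniformly random $f$ the next cost is uniform given the history, and multiplies these conditional probabilities. Since the history is chosen adaptively, the first claim needs justification. Writing it out amounts to factoring the probability of the history as in Equation (2), counting the consistent functions, and cancelling the algorithm's factor in a ratio. Our proof factors and counts once, and needs neither the conditional law nor the chain rule.

The only iteration left in our proof is the check that $Q_y$ adds up to one, and it involves no cost function.

The ingredients are standard. The product in Equation (1) is also the starting point of Toussaint's treatment of NFL [Tou14], and the separation of the choice of points from the values found there is a theme of English's work [Eng96, Eng04]. The weight $Q_y$ is known in information theory as a causally conditioned distribution [Kra98], and in game theory as a realization probability [vS96]. The contribution here is only to use its normalization in place of the intermediate claims above.

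### 3.2 Stochastic algorithms

Arguments (i)–(iii) are given for deterministic algorithms, and reaching the full theorem from them takes a second stage. One draws in advance a response to every possible sample, verifies that the resulting random deterministic algorithm reproduces the law of the original on every $f$, and averages. Wolpert and Macready instead ask the reader to repeat their induction in the stochastic setting.

Our proof has no second stage. For a deterministic algorithm $Q_y$ happens to be a point mass, but this is never used.

## 4 A geometric view of the proof

In [WM97, Section 4], an algorithm is represented by the vector $\vec v_{y,a,m}$ whose $f$ component is $P(y\mid f,m,a)$. Its inner product with a prior $P(f)$ is $P(y\mid m,a)$. Equation (2) tells us exactly which vectors occur. Let $\vec e_{x,y}$ have components $[f(x)=y]$, and put

$$p_x(y)\equiv\sum_f P(f)\,[f(x)=y].$$

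The following is proven in Appendix C.

**Theorem 3** *Fix $m$ and $y$. As $a$ ranges over all algorithms, $\vec v_{y,a,m}$ ranges over exactly the convex hull of the vectors $\vec e_{x,y}$. Consequently, for any prior, the values taken by $P(y\mid m,a)$ form the interval*

$$\Big[\min_x p_x(y),\ \max_x p_x(y)\Big].$$

So all algorithms give the same distribution of costs after $m$ steps if and only if, for every $y$, the number $p_x(y)$ is independent of the route $x$.

Any route can be carried to any other by a permutation $\pi$ of $\mathcal X$. The condition therefore holds for every $m$ if $P(f\circ\pi)=P(f)$ for all $f$ and $\pi$. Conversely, take $m=|\mathcal X|$. The equation $f(x)=y$ then singles out one function, and varying $x$ produces all its permutations, so the condition forces this invariance.

This recovers the known characterization of the priors for which NFL holds [Str03, Eng04, IT04], including the sharpened theorem of [SVW01]. It also recovers the observation in [ELH14] that any failure of NFL can be seen with non-adaptive algorithms.

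## 5 Conclusions

The NFL theorem has been derived by exchanging the sum over cost functions with a sum over routes. Each of its two assumptions on the algorithm has a single role. Because the algorithm sees $f$ only through its sample, its weights come out of the sum over $f$. Because it does not revisit points, what remains is the same for every route.

The method treats one sequence of costs at a time. It does not determine the best expected performance under a general prior, since the weights $Q_y$ for different $y$ cannot be chosen independently.

## A Proof for static cost functions

Fix $y$ and write $Q_y(x)=\prod_{i=1}^m a(x_i\mid d_{i-1})$. Then

$$\sum_f P(y\mid f,m,a)\;=\;\sum_x Q_y(x)\sum_f\,[f(x)=y]\;=\;|\mathcal Y|^{|\mathcal X|-m}\sum_x Q_y(x)\;=\;|\mathcal Y|^{|\mathcal X|-m}. \tag{3}$$

The first equality is the definition (1), since $Q_y(x)$ does not involve $f$. The second holds because $f(x)=y$ prescribes $f$ at $m$ distinct points and leaves it free elsewhere. For the third, sum over $x_m$, then $x_{m-1}$, and so on: each sum removes the last remaining factor of $Q_y$, because $a(\cdot\mid d_{i-1})$ is a probability distribution on the unvisited points. This proves Theorem 1. ∎

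## B Proof for time-dependent cost functions

Prescribing $(f_2,\dots,f_m)$ prescribes one value of each bijection $T_i$. Every such sequence therefore arises from the same number of $T$, namely $((|\mathcal F|-1)!)^{m-1}$. So averaging over $T$ is the same as averaging over independent uniform $f_2,\dots,f_m$. Given these functions, the probability of taking the route $x$ and observing $y$ is

$$Q_y(x)\prod_{i=1}^m[f_i(x_i)=y_i]. \tag{4}$$

For the first statement, average (4) over $f_2,\dots,f_m$. Each bracket with $i\ge2$ becomes $1/|\mathcal Y|$. Summing over $x_m,\dots,x_2$ as in Appendix A leaves

$$|\mathcal Y|^{-(m-1)}\,a(x_1\mid d_0)\,[f_1(x_1)=y_1].$$

The sum of this over $y_1$ and $x_1$ is $|\mathcal Y|^{-(m-1)}$, as required.

For the second statement, fix $f_1,\dots,f_{m-1}$ and let $R(x)$ be the sum of (4) over $y$. This is the probability of the route $x$, so $\sum_xR(x)=1$. Since $Q_y(x)$ does not involve $y_m$, the sum over $y_m$ removes the only factor containing $f_m$. Hence $R$ does not depend on $f_m$.

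The probability that $D_m^y=z$ is $\sum_xR(x)[f_m(x)=z]$, and its average over $f_m$ is

$$\sum_xR(x)\,\frac1{|\mathcal F|}\sum_{f_m}[f_m(x)=z]=|\mathcal Y|^{-m}.$$

Averaging this constant over $f_2,\dots,f_{m-1}$ proves Theorem 2. ∎

## C Proof of the convex hull result

By Equation (2), $\vec v_{y,a,m}=\sum_xQ_y(x)\,\vec e_{x,y}$. The coefficients are non-negative and, by Appendix A, add up to one. So $\vec v_{y,a,m}$ lies in the convex hull.

Conversely, let $w$ be any probability distribution on routes. Write $w(x_1,\dots,x_i)$ for the total weight of the routes that begin with $x_1,\dots,x_i$, the empty sequence having weight 1. For $i\le m$ define

$$a(x_i\mid d_{i-1})=\frac{w(x_1,\dots,x_i)}{w(x_1,\dots,x_{i-1})}$$

whenever the denominator is positive. On all other samples let $a$ choose uniformly among the unvisited points.

If $w(x)>0$, the product $Q_y(x)$ telescopes to $w(x)$. If $w(x)=0$, the shortest initial segment of $x$ with weight zero contributes a zero factor. Thus $Q_y=w$, and every point of the hull is attained.

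Finally, the inner product with the prior is linear and sends $\vec e_{x,y}$ to $p_x(y)$. It therefore maps the hull onto the stated interval. This proves Theorem 3. ∎
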